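\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ext}{{\textstyle\bigwedge}}

\begin{document}

\title{Secretive Coded Caching for Shared Cache Systems:\\
A Constant Gap for Every Association Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secretive coded caching with $N\ge2$ files, $K\ge2$ users and $\Lambda$ helper caches of size $M$. Each user accesses one helper cache and has a private cache of one file. Peter, Namboodiri and Rajan obtained schemes for this network from placement delivery arrays (PDAs) and showed that they are within a factor $\Lambda$ of the optimal rate when $N\ge2K$. We give a scheme that is within a factor $4$ of the optimum for all parameters and all association profiles, and within $2+2/(N-2)$ when $N\ge3$. Call a scheme helper-blind if a helper cache and the broadcast together reveal nothing about the library; the PDA schemes have this property. Among helper-blind schemes the factor is $2$. In this class we also find the exact optimal rate for every profile when $M\le(N-1)/(\Lambda-1)$, and for every $M$ when there are two helpers. For $N\ge3$, these rates are within a factor $1+1/(N-2)$ of the unrestricted optimum. The results rest on a new lower bound that averages over cyclic shifts of the demands. We also reduce the helper memory of every PDA scheme by the factor $(N-1)/N$, and give a family of schemes whose subpacketization level is set by design parameters and not by $\Lambda$.
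\end{abstract}

\section{Introduction}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MaN}, fills the caches of a broadcast network so that one transmission can later serve several different requests. For dedicated caches, the optimal rate is known within a factor of about two \cite{YMA}. In the shared cache network of \cite{PUE}, the users are attached to $\Lambda$ helper caches. The rate then depends on the \emph{association profile}, which lists the number of users at each helper.

Ravindrakumar \emph{et al.} \cite{RPKP} required in addition that no user learn anything about the files it did not request. Meel and Rajan \cite{MeR} carried this secrecy constraint over to shared caches, giving each user a private cache of one file for keys. Their subpacketization level is exponential in $\Lambda$. Peter, Namboodiri and Rajan \cite{PNR} showed that any placement delivery array (PDA) \cite{YCT} yields a secretive scheme, and that the scheme of \cite{MeR} is a special case. They also proved a cut-set bound and deduced that their rates are within a factor $\Lambda$ of the optimum when $N\ge2K$. We know of no better published guarantee for this network.

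Later progress concerns dedicated caches. Fang, Liu and Kang determined the two end points of the secretive trade-off and its first segment for two files \cite{FLK1}, and the whole trade-off for three users \cite{FLK3}. With demand privacy imposed as well, they obtained a gap of $9/2$ and exact segments at both ends of the curve \cite{FLK2}. These results do not treat users who share a cache.

\subsection{Contributions}
Throughout, $N,K\ge2$ and each private cache holds one file.
\begin{itemize}
\item Every PDA gives the rate and subpacketization level of \cite[Theorem~1]{PNR} with a fraction $(N-1)/N$ of the helper memory. A second family of schemes lets any $g$ helpers act as a complete $g$-cache system. In the example of \cite{PNR}, it has a lower rate than both \cite{MeR} and \cite{PNR} and uses less memory (Section~\ref{sec:scheme}).
\item A new lower bound replaces the gap $\Lambda$ by $4$, with no condition relating $N$ and $K$. The gap is at most $2+2/(N-2)$ for $N\ge3$. It is at most $2$ among \emph{helper-blind} schemes, in which a helper cache and the broadcast jointly reveal nothing about the library (Section~\ref{sec:lower}).
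\item Among helper-blind schemes, we find the exact optimal rate for every profile at small and at large memory. We find it at all memory sizes for a class of profiles that includes every two-helper network. Without blindness, the same rates are optimal within a factor $1+1/(N-2)$ for $N\ge3$, and the large-memory rate is then exactly optimal (Corollary~\ref{cor:exact}).
\end{itemize}

Several ingredients come from earlier work. Secret sharing combined with one-time pads is due to \cite{RPKP}, and serving the users in rounds to \cite{PUE}. Sharing the $N-1$ differences from a reference file is taken from \cite{FLK2}. Exterior powers were used for storage codes in \cite{DLW}, and coded placement was used for unequally loaded helpers, without secrecy, in \cite{IZY}. Our first lower bound is closest to the dedicated-cache bound of \cite[Theorem~2]{FLK2}. From it we take the use of one fixed user's secrecy constraint and of groups of up to $N-1$ users with distinct requests. We also use successive decoding as in \cite{YMA}. The new step is to track exactly what the pooled caches reveal about the library, and to cancel this quantity by shifting the groups cyclically. Our second lower bound adapts the large-memory arguments of \cite{FLK1,FLK2} to shared caches.

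Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:setup} defines the problem. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:scheme} and~\ref{sec:lower}. Section~\ref{sec:con} concludes.

\textit{Notations}: We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$ and $W_{\mathcal A}=(W_i:i\in\mathcal A)$. The Kronecker symbol is $\delta_{ab}$, and $\binom nk=0$ unless $0\le k\le n$. Entropies are measured in units of one file.

\section{Preliminaries}\label{sec:prelim}

\subsection{Placement Delivery Array (PDA)}
\begin{defn}[\cite{YCT}]
A $(\Lambda,F,Z,S)$ PDA is an $F\times\Lambda$ array $(p_{j,\lambda})$ over $[S]\cup\{\star\}$ such that every column has $Z$ stars, every element of $[S]$ is used, and the following holds. If two different positions $(j,\lambda)$ and $(j',\lambda')$ carry the same integer, then $p_{j,\lambda'}=p_{j',\lambda}=\star$.
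\end{defn}
In particular, no integer is repeated within a column.

\subsection{Exterior Powers}
Let $E$ be a vector space with basis $v_1,\ldots,v_g$. The exterior power $\ext^tE$ has as a basis the $\binom gt$ monomials $v_{a_1}\wedge\cdots\wedge v_{a_t}$ with $a_1<\cdots<a_t$. The product $\wedge$ is bilinear and associative, and $v\wedge v=0$ for $v\in E$. A linear form $f$ on $E$ defines linear \emph{contractions} $\iota:\ext^tE\to\ext^{t-1}E$, which vanish for $t=0$ and satisfy
\begin{equation}\label{eq:leibniz}
\iota(v\wedge\bs)=f(v)\,\bs-v\wedge\iota\bs\qquad(v\in E).
\end{equation}
Hence $\iota$ annihilates every product of vectors from $\ker f$.

\subsection{Dominance of Profiles}
Let $\cL$ and $\cQ$ be non-increasing sequences of non-negative integers with the same sum, padded with zeros as needed. We say that $\cQ$ \emph{dominates} $\cL$ if $\sum_{i\le j}\cQ_i\ge\sum_{i\le j}\cL_i$ for all $j$.

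\begin{lem}[Gale--Ryser \cite{Gale,Ryser}]\label{lem:GR}
If $\cQ$ dominates $\cL$, there is a $0$--$1$ matrix with row sums $\cL_1,\cL_2,\ldots$ in which exactly $\cQ_i$ columns have sum at least $i$, for every $i\ge1$.
\end{lem}

\section{Problem Setup}\label{sec:setup}
We use the model of \cite{MeR,PNR}. A server holds $N\ge2$ independent uniform files $W_1,\ldots,W_N$ of $B$ bits each, and broadcasts to $K\ge2$ users. All stored and transmitted quantities are functions of the library and of randomness private to the server. There are four phases.
\begin{enumerate}[label=(\alph*)]
\item \textit{Helper cache placement.} Helper $\lambda\in[\Lambda]$ stores $Z_\lambda$, of at most $MB$ bits, with $I(W_{[N]};Z_\lambda)=0$.
\item \textit{User-to-cache association.} User $k$ attaches to helper $\lambda_k$. Let $\cU_\lambda$ be the set of users at helper $\lambda$, and let $\cL_\lambda=|\cU_\lambda|$. We now relabel the helpers so that the profile $\cL$ satisfies $\cL_1\ge\cdots\ge\cL_\Lambda$, and we number the users helper by helper. The number of helpers with at least one user is $\Lambda_0$.
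\item \textit{User cache placement.} User $k$ stores $T_k$, of at most $B$ bits, with
\begin{equation}\label{eq:plsec}
I(W_{[N]};Z_{\lambda_k},T_k)=0 .
\end{equation}
\item \textit{Delivery.} For each demand vector $\bd\in[N]^K$, the server sends $X_\bd$, of at most $RB$ bits. For every $k$,
\begin{align}
H(W_{d_k}\mid X_\bd,Z_{\lambda_k},T_k)&=0,\label{eq:dec}\\
I(W_{[N]\setminus\{d_k\}};X_\bd,Z_{\lambda_k},T_k)&=0.\label{eq:sec}
\end{align}
\end{enumerate}

\begin{defn}
A scheme is \emph{helper-blind} if $I(W_{[N]};X_\bd,Z_\lambda)=0$ for all $\lambda$ and $\bd$.
\end{defn}
Blindness says that the operator of a helper learns nothing by listening to the link. The schemes of \cite{PNR}, including that of \cite{MeR}, are helper-blind, because each transmitted packet has its own pad and the pads are kept only by users.

\begin{defn}
Fix a profile $\cL$. The optimal rate $R^*(M)$ is the infimum of $R$ over all file sizes and all schemes whose helper placement serves every association with profile $\cL$. The infimum over helper-blind schemes is $R_b^*(M)$. Thus $R^*(M)\le R^*_b(M)$.
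\end{defn}

Our lower bounds hold even if the association is known before phase (a), and even if the $T_k$ depend on the library. The schemes that attain our optimality results use neither freedom.

\section{Main Results}\label{sec:main}
The results are expressed through
\begin{equation}\label{eq:Phi}
\mu=\frac{M}{N-1},\qquad
\Phi(M)=\sum_{\lambda=1}^{\Lambda}\cL_\lambda\bigl(1-(\lambda-1)\mu\bigr)^+ .
\end{equation}
Let $\ell$ be the smallest $\cL_\lambda$ that exceeds one, with $\ell=K$ if there is none. Put
\[
\kappa=\max\{N-1,\ell\}\ge2 .
\]
The \emph{subpacketization level} is the number of equal subfiles into which a file is split. We begin with the schemes.

\begin{thm}\label{thm:pda}
Take a $(\Lambda,F,Z,S)$ PDA with $Z<F$, and assign one column to each helper. Let $\tau_s$ be the smallest label of a helper whose column contains $s$. For every profile, there is a helper-blind scheme with subpacketization level $F-Z$ and
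\[
M=\frac{(N-1)Z}{F-Z},\qquad R=\frac{\sum_{s\in[S]}\cL_{\tau_s}}{F-Z}.
\]
\end{thm}

Theorem~1 of \cite{PNR} has the same rate, the same $F-Z$ subfiles and the same $F$ shares, but it needs $M=NZ/(F-Z)$. In Theorem~\ref{thm:pda} each $T_k$ is uniform and independent of the library, although several of them together may depend on it. The next family avoids this dependence.

\begin{thm}\label{thm:ext}
Let $0\le t<g\le\Lambda$ be integers, and let $\cQ=(\cQ_1,\ldots,\cQ_g)$ dominate $\cL$. There is a helper-blind scheme with subpacketization level $\binom{g-1}{t}$ and
\begin{equation}\label{eq:ext}
M=\frac{(N-1)t}{g-t},\qquad R=\sum_{i=1}^{g}\cQ_i\,\frac{\binom{g-i}{t}}{\binom{g-1}{t}} .
\end{equation}
Its helper placement does not depend on $\cL$ or $\cQ$. Its user caches are jointly independent of the library and the helper contents.
\end{thm}

Both theorems are proved in Section~\ref{sec:scheme}. The choice $g=\Lambda$, $\cQ=\cL$ gives the rates of \cite{MeR} with less memory. Let $R_s(M)$ be the curve obtained from this choice by memory sharing between consecutive values of $t$, continued as a constant for $\mu\ge\Lambda-1$.

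The following lower bound is the main tool of the paper.

\begin{thm}\label{thm:lower}
For every profile and every $M\ge0$,
\begin{align}
R_b^*(M)&\ge\Phi(M),\label{eq:lowA}\\
R^*(M)&\ge\sum_{\lambda=1}^\Lambda\cL_\lambda\Bigl(1-\frac{(\lambda-1)M}{N-2}\Bigr)^+\quad\text{if }N\ge3,\label{eq:lowB}\\
R^*(M)&\ge\Bigl(1-\frac1\kappa\Bigr)\Phi(M).\label{eq:lowC}
\end{align}
\end{thm}

For $N\ge3$, \eqref{eq:lowB} implies the cut-set bound $s-(\lambda_s-1)M/(\lfloor N/s\rfloor-1)$, $s\le\min\{K,N/2\}$, of \cite[Corollary~2]{PNR}. Indeed, the first $s$ users contribute at least $s-(s-1)(\lambda_s-1)M/(N-2)$ to \eqref{eq:lowB}, and $(s-1)/(N-2)\le s/(N-s)$.

Blindness cannot be dropped from \eqref{eq:lowA}. For $N=2$, $M=0$ and one user per helper, \cite[Theorem~1]{FLK1} gives $R^*=K-1$, whereas $\Phi=K$. In this case \eqref{eq:lowC} holds with equality.

A second bound is useful for large helper caches.

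\begin{thm}\label{thm:large}
Let $(R,\nu)=(R_b^*(M),N-1)$, or let $N\ge3$ and $(R,\nu)=(R^*(M),N-2)$. For $2\le j\le\Lambda_0$,
\[
M+\sum_{1\le i<\lambda\le j}\Bigl\lceil\frac{\nu}{\cL_\lambda}\Bigr\rceil(R-\cL_i)\ge(j-1)\nu .
\]
\end{thm}

The next theorem replaces the factor $\Lambda$ of \cite[Theorem~3]{PNR} and removes its hypothesis $N\ge2K$.

\begin{thm}\label{thm:gap}
For all $N,K\ge2$, every profile and every $M\ge0$, we have $R_s(M)\le2\Phi(M)$. Consequently,
\[
\frac{R_s(M)}{R_b^*(M)}\le2
\qquad\text{and}\qquad
\frac{R_s(M)}{R^*(M)}\le2+\frac{2}{\kappa-1}\le4 .
\]
\end{thm}

Theorems~\ref{thm:lower}--\ref{thm:gap} are proved in Section~\ref{sec:lower}. In several regimes the bounds meet.

\begin{corollary}\label{cor:exact}
Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $(\Lambda_0-1)M\le N-1$;
\item $M\ge(N-1)(\lceil K/\cL_1\rceil-1)$;
\item $\cL_\lambda\ge\sum_{i>\lambda}\cL_i$ for all $\lambda$, as is always true when $\Lambda_0\le2$.
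\end{enumerate}
Then
\[
R_b^*(M)=\Phi(M),\qquad (1-1/\kappa)\,\Phi(M)\le R^*(M)\le\Phi(M).
\]
In case (ii), $\Phi(M)=\cL_1$ is attained with subpacketization level one, and $R^*(M)=\cL_1$ if $N\ge3$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to achieve $\Phi$ using Theorem~\ref{thm:ext}. The choice $t=0$ gives the rate $K=\Phi(0)$, which settles $\Lambda_0=1$. Let $\Lambda_0\ge2$. As a function of $\mu$, $\Phi$ is affine between consecutive points of $0,\frac1{\Lambda_0-1},\ldots,\frac12,1$, and it equals $\cL_1$ for $\mu\ge1$.

Take $t=1$, $2\le g\le\Lambda_0$ and $\cQ=(\cL_1,\ldots,\cL_{g-1},\sum_{i\ge g}\cL_i)$. This sequence is non-increasing if $g=\Lambda_0$ or if (iii) holds, and it then dominates $\cL$. Equation~\eqref{eq:ext} gives $\mu=1/(g-1)$ and $R=\sum_{i<g}\cL_i\frac{g-i}{g-1}=\Phi(M)$. Memory sharing proves (i) and (iii).

For (ii), take $g=\lceil K/\cL_1\rceil\ge2$, $t=g-1$ and $\cQ=(\cL_1,\ldots,\cL_1,K-(g-1)\cL_1)$. The rate is $\cL_1$. For $N\ge3$, the first term of \eqref{eq:lowB} gives $R^*(M)\ge\cL_1$.
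\end{proof}

\begin{corollary}\label{cor:uniform}
Let $\Lambda\ge2$, and let every helper serve $L$ users, where $L$ divides $N-1$. For $\mu\ge(\Lambda-2)/2$,
\[
R_b^*(M)=L\Bigl(1+\frac{2(\Lambda-1-\mu)^+}{\Lambda(\Lambda-1)}\Bigr).
\]
For $\Lambda=3$, this and Corollary~\ref{cor:exact}(i) determine $R_b^*(M)$ for all $M$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:large} with $j=\Lambda$, together with $\Phi\ge L$. It is met by \eqref{eq:ext} with $g=\Lambda$ and $\cQ=\cL$ at $t=\Lambda-2$ and $t=\Lambda-1$. Memory sharing gives the points in between.
\end{proof}

\section{Secretive Coded Caching Schemes for Shared Caches}\label{sec:scheme}
One procedure gives both Theorem~\ref{thm:pda} and Theorem~\ref{thm:ext}. We work over $\mathbb F_q$, with $q$ a sufficiently large power of two, and identify each file with an element of a vector space $\cW$. A \emph{group} is a set of users attached to distinct helpers. The procedure needs the following linear maps.
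\begin{enumerate}[label=(P\arabic*)]
\item A share space $\cS$, a map $\psi:\cS\to\cW$, and a map $\eta_\lambda$ on $\cS$ for each helper, such that $(\psi,\eta_\lambda):\cS\to\cW\times\eta_\lambda(\cS)$ is a bijection.
\item For each group $\cG$ that is used, a signal space $\cX_\cG$, and for each $k\in\cG$ a map $A_k:\cS\to\cX_\cG$ and a surjective map $D_k:\cX_\cG\to\cW$. For all $k,k'\in\cG$, the quantity $D_kA_{k'}\bs-\delta_{kk'}\psi\bs$ must be a function of $\eta_{\lambda_k}\bs$.
\end{enumerate}
We first describe the procedure, and then construct the maps in Section~\ref{sec:rate}.

\subsection{Helper Cache Placement Phase}
Independently for each $n\in[N-1]$, the server draws $\bs_n$ uniformly from $\psi^{-1}(W_n-W_N)$. It sets $\bs_N=0$, so that $\psi\bs_n=W_n-W_N$ for all $n\in[N]$. Helper $\lambda$ stores
\[
Z_\lambda=(\eta_\lambda\bs_n:n\in[N-1]).
\]
By (P1), $Z_\lambda$ is uniform on $\eta_\lambda(\cS)^{N-1}$ for every value of the library. It is therefore independent of the library, and its size is $(N-1)\dim\eta_\lambda(\cS)/\dim\cW$ files.

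\subsection{User-to-cache Association Phase}
Once the association is known, the users are partitioned into groups, as specified in Section~\ref{sec:rate}.

\subsection{User Cache Placement Phase}
For each group $\cG$, the server draws a fresh uniform pad $V_\cG\in\cX_\cG$. User $k\in\cG$ stores
\[
T_k=D_kV_\cG-W_N\in\cW .
\]
Since $D_k$ is surjective, $T_k$ is uniform and independent of the library and the shares. Hence \eqref{eq:plsec} holds.

\subsection{Delivery Phase}
The transmission $X_\bd$ consists of one signal for each group,
\[
X_\cG=V_\cG+\sum_{k\in\cG}A_k\bs_{d_k}.
\]

\subsection{Decoding}
By (P2), for $k\in\cG$,
\begin{equation}\label{eq:decode}
D_kX_\cG-T_k=W_N+\psi\bs_{d_k}+\zeta_k=W_{d_k}+\zeta_k,
\end{equation}
where $\zeta_k$ is a function of $Z_{\lambda_k}$. This proves \eqref{eq:dec}.

\subsection{Proof of Secrecy}
The pads make $X_\bd$ uniform and independent of the library and the shares. Hence $(X_\bd,Z_\lambda)$ is independent of the library, and the scheme is helper-blind. By \eqref{eq:decode}, $T_k$ is a function of $(X_\bd,Z_{\lambda_k},W_{d_k})$. This triple is independent of the remaining files, which proves \eqref{eq:sec}.

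All these properties are preserved when independent schemes are run on separate parts of the files. Memory sharing is therefore available.

\subsection{Choice of Maps and Calculation of Rate}\label{sec:rate}
The rate of the procedure is $\sum_\cG\dim\cX_\cG/\dim\cW$.

\subsubsection{Maps from a PDA}
Let $\cS=\mathbb F_q^F$ and $\cW=\mathbb F_q^{F-Z}$. Let $\psi$ be an $(F-Z)\times F$ Vandermonde matrix with distinct nodes, and let $\eta_\lambda$ keep the coordinates $j$ with $p_{j,\lambda}=\star$. Any $F-Z$ columns of $\psi$ are independent, so (P1) holds and $M=(N-1)Z/(F-Z)$.

For $i\in[\cL_1]$, the $i$th group contains the $i$th user of every helper with $\cL_\lambda\ge i$. Its signal space has one coordinate for each integer that occurs in the columns of these helpers. The map $A_k$ places coordinate $j$ of $\bs$ in position $p_{j,\lambda_k}$ whenever this entry is an integer, and places zeros elsewhere. Define $D_kx=\psi y$, where $y_j=x_{p_{j,\lambda_k}}$ in the integer rows of column $\lambda_k$ and $y_j=0$ in its starred rows.

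The integers in a column are distinct, so $D_k$ is surjective. The difference $D_kA_k\bs-\psi\bs$ involves only the starred rows of column $\lambda_k$. For $k'\ne k$, $D_kA_{k'}\bs$ involves only rows $j'$ such that $p_{j',\lambda_{k'}}$ is an integer that also occurs in column $\lambda_k$. For these rows $p_{j',\lambda_k}=\star$. Thus (P2) holds.

The integer $s$ occurs in the $i$th group exactly when $i\le\cL_{\tau_s}$. The total signal dimension is therefore $\sum_s\cL_{\tau_s}$. This proves Theorem~\ref{thm:pda}.\hfill$\blacksquare$

\subsubsection{Maps from exterior powers}
Let $E$ be the space of polynomials over $\mathbb F_q$ of degree less than $g$, and let $u\in E$ be the constant polynomial $1$. Give the helpers distinct points of $\mathbb F_q$. Let $f_\lambda$ be evaluation at the point of helper $\lambda$, with contraction $\iota_\lambda$. Any $g$ or fewer of the $f_\lambda$ are linearly independent, and $f_\lambda(u)=1$. Put
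\[
\cS=\ext^tE,\qquad \cW=u\wedge\ext^tE,\qquad \psi\bs=u\wedge\bs,\qquad\eta_\lambda=\iota_\lambda .
\]
Let $E_\lambda=\ker f_\lambda$. Each $\bs\in\cS$ is uniquely $\bs'+u\wedge\bs''$ with $\bs'\in\ext^tE_\lambda$ and $\bs''\in\ext^{t-1}E_\lambda$. Then $\psi\bs=u\wedge\bs'$ and $\iota_\lambda\bs=\bs''$. This gives (P1), with $\dim\cW=\binom{g-1}t$ and $\dim\eta_\lambda(\cS)=\binom{g-1}{t-1}$. Hence $M=(N-1)t/(g-t)$.

Take the matrix of Lemma~\ref{lem:GR}, and match the ones in row $\lambda$ with the users in $\cU_\lambda$. Its nonzero columns partition the users into groups. Exactly $\cQ_i$ groups have at least $i$ members, and none has more than $g$.

Consider a group $\cG=\{k_1,\ldots,k_j\}$. Choose a basis $v_1,\ldots,v_g$ of $E$ with $f_{\lambda_{k_a}}(v_b)=\delta_{ab}$ for $a\in[j]$ and $b\in[g]$. Let $\cX_\cG\subseteq\ext^{t+1}E$ be spanned by the monomials that contain at least one of $v_1,\ldots,v_j$. Define
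\[
A_{k_a}\bs=v_a\wedge\bs,\qquad D_{k_a}x=u\wedge\iota_{\lambda_{k_a}}x .
\]
By \eqref{eq:leibniz},
\[
D_{k_a}A_{k_b}\bs=\delta_{ab}\,\psi\bs-u\wedge v_b\wedge\iota_{\lambda_{k_a}}\bs ,
\]
which is the identity required in (P2).

Let $\pi_\cG$ be the projection of $\ext^{t+1}E$ onto $\cX_\cG$ that deletes the other monomials. For $k\in\cG$, the contraction $\iota_{\lambda_k}$ annihilates the deleted monomials. So for $w=u\wedge\bs\in\cW$,
\[
D_k\pi_\cG w=u\wedge(\bs-u\wedge\iota_{\lambda_k}\bs)=w .
\]
Thus $D_k$ is surjective. Moreover, $T_k=D_k(V_\cG-\pi_\cG W_N)$. The vectors $V_\cG-\pi_\cG W_N$ are jointly independent of the library and the shares, and hence so are the user caches.

Counting monomials by their smallest index gives $\dim\cX_\cG=\sum_{i=1}^j\binom{g-i}t$. The sum over all groups is $\sum_i\cQ_i\binom{g-i}t$. This proves Theorem~\ref{thm:ext}.\hfill$\blacksquare$

\subsection{Example: $\Lambda=6$, $K=N=21$ and $\cL=(6,5,4,3,2,1)$}
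This is the network considered in \cite{PNR}. Take $g=4$, $t=2$ and $\cQ=(6,5,5,5)$. The six groups draw their users from the helper sets
\[
\{1,2,3,4\},\ \{1,2,3,4\},\ \{1,2,3,5\},\ \{1,2,3,5\},\ \{1,2,4,6\},\ \{1\}.
\]
A file has three subfiles. Each of the first five groups needs four packets and the last needs three, so $R=23/3$. The schemes compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Scheme & $M$ & Subfiles & Rate\\ \hline
\cite{MeR} & $21$ & $10$ & $8.4$\\
\cite{PNR}, with its $(6,4,2,4)$ PDA & $21$ & $2$ & $10$\\
Theorem~\ref{thm:pda}, with the same PDA & $20$ & $2$ & $10$\\
Theorem~\ref{thm:ext}, $g=4$, $t=2$ & $20$ & $3$ & $23/3\approx7.67$\\ \hline
\end{tabular}
\end{center}
For the same network at $M=4$, the cut-set bound of \cite{PNR} and the scheme of \cite{MeR} give $6\le R^*\le43/3$. Corollary~\ref{cor:exact} and \eqref{eq:lowB} give $13.68<R^*\le14$ and $R_b^*=14$.

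\section{Lower Bound and Order-Optimality}\label{sec:lower}
Fix an association and a scheme of rate $R$. All the transmissions $X_\bd$ are defined on one probability space.

\subsection{Reserved Files and Idle Users}
We call $W_1,\ldots,W_\nu$ the \emph{free} files, and collect the remaining \emph{reserved} files in $C$. We also fix a base demand vector $\be$. Three cases are treated together.
\begin{itemize}
\item \emph{Case I: the scheme is helper-blind.} Here $\nu=N-1$, and $e_k=N$ for all $k$.
\item \emph{Case II: any scheme, $N\ge3$.} Here $\nu=N-2$, with $e_k=N$ for odd $k$ and $e_k=N-1$ for even $k$.
\item \emph{Case III: any scheme.} Here $\nu=N-1$. The last user of each helper with $\cL_\lambda\ge2$ is a \emph{decoy}. If there is no such helper, user $K$ is the only decoy. We set $e_k=1$ for decoys and $e_k=N$ for the other users.
\end{itemize}
There are no decoys in Cases I and II. A demand vector $\bd$ is \emph{admissible} if $d_k=e_k$ for every decoy and $d_k\in\{e_k\}\cup[\nu]$ for every other user. A user is \emph{idle} in $\bd$ if it requests a reserved file.

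\begin{lem}\label{lem:idle}
Let $\bd$ be admissible. Let $\mathcal A\subseteq\cU_\lambda$ be a set of idle users, and let $k\in\mathcal A$. Then:
\begin{enumerate}[label=(\alph*)]
\item if $\cL_\lambda\ge2$, then $T_k$ is a function of $(X_\bd,Z_\lambda,C)$;
\item $H(Z_\lambda,T_{\mathcal A}\mid X_\bd,C)\le M$;
\item $W_{[\nu]}$ is independent of $(X_\bd,Z_\lambda,T_k,C)$;
\item $I(X_\bd;Z_\lambda,T_k,C)\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that we are in Case I, or that $\cL_\lambda\ge2$. Then $W_{d_k}$ is independent of $(X_\bd,Z_\lambda)$. In Case I this follows from blindness. In the other cases it follows from \eqref{eq:sec}, applied to a user in $\cU_\lambda$ whose demand differs from $d_k$. Such a user is one of $k-1$, $k+1$ in Case II, and is the decoy in Case III. By \eqref{eq:dec},
\[
1\ge H(T_k\mid X_\bd,Z_\lambda)=1+H(T_k\mid X_\bd,Z_\lambda,W_{d_k}).
\]
So $T_k$ is a function of $(X_\bd,Z_\lambda,C)$. This applies to each $k\in\mathcal A$, and gives (a) and (b).

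It remains to prove (b) when $\cL_\lambda=1$ in Case II or III. Some user of the network then has a demand different from $d_k$, so $W_{d_k}$ is independent of $X_\bd$. Hence
\[
M+1\ge H(Z_\lambda,T_k\mid X_\bd)=1+H(Z_\lambda,T_k\mid X_\bd,W_{d_k}).
\]

For (c), \eqref{eq:dec} and \eqref{eq:sec} show that $(X_\bd,Z_\lambda,T_k,W_{d_k})$ is independent of the other $N-1$ files. These files are mutually independent, so a second reserved file may be adjoined to the tuple. For (d), the left side is at least $I(X_\bd;W_{d_k}\mid Z_\lambda,T_k)$, which equals $1$ by \eqref{eq:plsec} and \eqref{eq:dec}.
\end{proof}

\subsection{The Cyclic Shift Bound}
Fix a list $k_1<\cdots<k_s$ of users, none of them a decoy. Suppose that its first $i$ members use $h_i$ distinct helpers. For $i\in[s]$ and $j\in[\nu]$, define
\begin{align*}
G_i&=\bigl(C,\ (Z_{\lambda_{k_a}},T_{k_a})_{a\le i}\bigr), & m_i&=(h_i-1)M,\\
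\phi_i&=H(G_i\mid G_1)-m_i, & \sigma_i&=m_i-I(W_{[\nu]};G_i),\\
b_{i,j}&=H(W_j\mid G_i,W_{[j-1]}).
\end{align*}
Note that $\phi_1=0$. By the chain rule,
\begin{equation}\label{eq:sumb}
\sum_{j=1}^\nu b_{i,j}=H(W_{[\nu]}\mid G_i)=\nu-m_i+\sigma_i .
\end{equation}

\begin{lem}\label{lem:block}
Let $1\le p\le p'\le s$ and $1\le j_{p+1}<\cdots<j_{p'}\le\nu$. Then
\begin{equation}\label{eq:block}
\phi_p+\sum_{i=p+1}^{p'}b_{i,j_i}\le\min\{R-1,\ \phi_{p'}+\sigma_{p'}\}.
\end{equation}
In particular, taking $p=p'$ gives $\sigma_p\ge0$ and $R\ge1$.
\end{lem}
\begin{proof}
Let user $k_i$ request file $j_i$ for $p<i\le p'$, and let all other users request as in $\be$. This demand vector is admissible, and $k_1,\ldots,k_p$ are idle in it. Let $X$ be the transmission, and put
\[
J=I(X;G_{p'},W_{[\nu]}\mid G_1).
\]
We show that $J$ lies between the two sides of \eqref{eq:block}.

Apply Lemma~\ref{lem:idle}(a) to the helper of $k_1$ if it has further listed users, and Lemma~\ref{lem:idle}(b) to the other $h_p-1$ helpers. This gives $H(G_p\mid X,G_1)\le m_p$, that is, $I(X;G_p\mid G_1)\ge\phi_p$. Set $\Gamma_p=G_p$, and $\Gamma_i=(G_i,W_{[j_i]})$ for $p<i\le p'$. The tuple $(G_i,W_{[j_i-1]})$ contains $\Gamma_{i-1}$, so
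\begin{align*}
I(X;\Gamma_i\mid G_1)&\ge I(X;\Gamma_{i-1}\mid G_1)+I(X;W_{j_i}\mid G_i,W_{[j_i-1]})\\
&=I(X;\Gamma_{i-1}\mid G_1)+b_{i,j_i}.
\end{align*}
The equality holds because user $k_i$ decodes $W_{j_i}$. Summing over $i$ shows that $J$ is at least the left side of \eqref{eq:block}.

By Lemma~\ref{lem:idle}(d), $J\le H(X\mid G_1)\le R-1$. By Lemma~\ref{lem:idle}(c), $W_{[\nu]}$ is independent of $(X,G_1)$. Therefore
\begin{align*}
J&=I(X;G_{p'}\mid W_{[\nu]},G_1)\le H(G_{p'}\mid W_{[\nu]},G_1)\\
&=H(G_{p'}\mid G_1)-I(W_{[\nu]};G_{p'})=\phi_{p'}+\sigma_{p'} .\qedhere
\end{align*}
\end{proof}

The quantities $\sigma_i$ depend on the scheme. They enter \eqref{eq:sumb} as a gain and \eqref{eq:block} as a loss. The next lemma makes the two cancel exactly.

\begin{lem}\label{lem:shift}
For every such list, $R\ge\sum_{i=1}^s(1-m_i/\nu)$.
\end{lem}
\begin{proof}
The case $s=1$ is the bound $R\ge1$, so let $s\ge2$. Fix a shift $r\in[\nu]$, and let $j_i\in[\nu]$ be congruent to $i+r$ modulo $\nu$. Cut the sequence $2,\ldots,s$ after each $i<s$ with $j_i=\nu$. This gives blocks $\{p_{c-1}+1,\ldots,p_c\}$, $c\in[a]$, with $p_0=1$ and $p_a=s$. On each block, $j_i$ is increasing.

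Apply \eqref{eq:block} to each block. Use the bound $R-1$ for the last block and the bound $\phi_{p_c}+\sigma_{p_c}$ for the others. When the inequalities are added, the terms $\phi_{p_c}$ telescope. Since $\phi_1=0$ and $\sigma_s\ge0$, we obtain
\[
\sum_{i=2}^s b_{i,j_i}\le R-1+\sum_{i=2}^s\sigma_i\,\delta_{j_i,\nu}.
\]
As $r$ runs over $[\nu]$, each $j_i$ takes every value in $[\nu]$ once. Averaging over $r$ and using \eqref{eq:sumb} gives
\[
\sum_{i=2}^s\frac{\nu-m_i+\sigma_i}{\nu}\le R-1+\sum_{i=2}^s\frac{\sigma_i}{\nu}.
\]
The $\sigma_i$ cancel, and $m_1=0$.
\end{proof}

To compare the resulting sums, let $\theta_j(x)=\sum_{i=0}^{j-1}(1-ix)^+$ and $\cL_{\Lambda+1}=0$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{\lambda=1}^\Lambda\cL_\lambda\bigl(1-(\lambda-1)x\bigr)^+=\sum_{j=1}^\Lambda(\cL_j-\cL_{j+1})\,\theta_j(x),
\end{equation}
and the weights $\cL_j-\cL_{j+1}$ are non-negative. Below, $1/0$ is read as $\infty$.

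\begin{lem}\label{lem:theta}
For $x\ge0$, the function $x\theta_j(x)$ is non-decreasing, and $2\theta_j(x)\ge\min\{j,1+1/x\}$.
\end{lem}
\begin{proof}
The function $\theta_j$ is continuous. On an interval where its positive terms are those with $i\le a$, it equals $(a+1)(1-ax/2)$. There $x\theta_j(x)$ has derivative $(a+1)(1-ax)\ge0$.

If $(j-1)x\le1$, then $2\theta_j(x)=j(2-(j-1)x)\ge j$. Otherwise, put $y=1/x$ and $a=\lfloor y\rfloor<j-1$. Then
\[
2\theta_j(x)-(1+y)=\frac{(y-a)(a+1-y)}{y}\ge0 .\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:lower}. In Lemma~\ref{lem:shift}, list all users other than decoys whose helper satisfies $(\lambda-1)M\le\nu$. A listed user at helper $\lambda$ has $m_i=(\lambda-1)M$. Case I gives \eqref{eq:lowA}, and Case II gives \eqref{eq:lowB}.

Case III gives $\Phi(M)$ with the terms of the decoys removed. If $\cL_1\ge2$, this removes at most a fraction $1/\ell$ of the contribution of each helper. If $\cL_1=1$, it removes the smallest of $K=\ell$ terms. In both situations, $R^*(M)\ge(1-1/\ell)\Phi(M)$.

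Finally, for $N\ge3$, Lemma~\ref{lem:theta} gives
\[
\theta_j\Bigl(\frac M{N-2}\Bigr)\ge\frac{N-2}{N-1}\,\theta_j(\mu).
\]
By \eqref{eq:lowB} and \eqref{eq:abel}, $R^*(M)\ge(1-\frac1{N-1})\Phi(M)$. The larger of the last two bounds on $R^*(M)$ is \eqref{eq:lowC}. This proves Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\subsection{The Bound for Large Helper Caches}
We work in Case I or II. For $i\le\Lambda_0$, let $O_i=(C,Z_i,T_{\cU_i})$. Suppose that $\bd$ is admissible and that all users in $\cU_i$ are idle. We claim that
\begin{equation}\label{eq:three}
H(O_i\mid X_\bd,C)\le M,\qquad I(W_{[\nu]};X_\bd,O_i)=0,\qquad H(X_\bd\mid O_i)\le R-\cL_i .
\end{equation}
The first statement is Lemma~\ref{lem:idle}(b). Take $\cU_i$ as the list, so that $O_i=G_{\cL_i}$ and every $m_p$ is zero. By Lemma~\ref{lem:idle}(a), $O_i$ is a function of $(X_\bd,G_1)$. The second statement then follows from Lemma~\ref{lem:idle}(c).

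Consequently, $\sigma_p=0$ and $b_{p,1}=1$ for all $p$. Lemma~\ref{lem:block} with $p'=p+1$ gives $\phi_{p+1}\ge\phi_p+1$, and so $H(O_i\mid G_1)\ge\cL_i-1$. By Lemma~\ref{lem:idle}(d),
\[
I(X_\bd;O_i)=I(X_\bd;G_1)+H(O_i\mid G_1)\ge\cL_i .
\]
This is the third statement.

For $2\le\lambda\le j$, choose $\lceil\nu/\cL_\lambda\rceil$ admissible demand vectors that agree with $\be$ outside $\cU_\lambda$, such that each free file is requested in at least one of them. Let $Y_\lambda$ collect their transmissions. Then $(O_\lambda,Y_\lambda)$ determines $W_{[\nu]}$. By \eqref{eq:three},
\[
H(Y_\lambda\mid O_i)\le c_{i,\lambda}:=\lceil\nu/\cL_\lambda\rceil(R-\cL_i)\qquad(i<\lambda).
\]
For $2\le i\le j$, it follows that
\begin{align*}
H(Y_i\mid Y_{i+1},\ldots,Y_j,X_\be,C)&\ge H(W_{[\nu]}\mid O_i,Y_{i+1},\ldots,Y_j,X_\be)\\
&\ge\nu-\sum_{\lambda=i+1}^{j}c_{i,\lambda}.
\end{align*}
The left sides add up to
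\[
H(Y_2,\ldots,Y_j\mid X_\be,C)\le H(O_1\mid X_\be,C)+\sum_{\lambda=2}^jH(Y_\lambda\mid O_1)\le M+\sum_{\lambda=2}^jc_{1,\lambda}.
\]
Rearranging and taking the infimum over schemes proves Theorem~\ref{thm:large}.\hfill$\blacksquare$

\subsection{Order-Optimality}
Fix $g$ and $\cQ$ as in Theorem~\ref{thm:ext}, and put $\cQ_{g+1}=0$. The coefficients $\binom{g-i}t/\binom{g-1}t$ in \eqref{eq:ext} lie in $[0,1]$, and their sum over $i\in[g]$ is $g/(t+1)$. By summation by parts, the rate in \eqref{eq:ext} is at most
\[
\sum_{j=1}^g(\cQ_j-\cQ_{j+1})\min\{j,g/(t+1)\}.
\]
Let $\rho(\mu)$ interpolate the points $(t/(g-t),\,g/(t+1))$ linearly, with $\rho=1$ for $\mu\ge g-1$. Since $\min\{j,\cdot\}$ is concave, the same bound holds after memory sharing, with $\rho(\mu)$ in place of $g/(t+1)$.

For $1\le t<g$, put $a=g-t$. The points with indices $t-1$ and $t$ both lie on the line
\[
a(a+1)\,\mu+t(t+1)\,(\rho-1)=2at .
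\]
On the segment between them, the arithmetic--geometric mean inequality shows that the left side is at least $2at\sqrt{\mu(\rho-1)}$. Hence $\rho(\mu)\le1+1/\mu$ for all $\mu$. The achieved rate is therefore at most
\begin{equation}\label{eq:upper}
\sum_{j=1}^g(\cQ_j-\cQ_{j+1})\min\{j,1+1/\mu\}.
\end{equation}
Take $g=\Lambda$ and $\cQ=\cL$. Lemma~\ref{lem:theta} and \eqref{eq:abel} give $R_s(M)\le2\Phi(M)$. Combining this with \eqref{eq:lowA} and \eqref{eq:lowC} proves Theorem~\ref{thm:gap}.\hfill$\blacksquare$

The same guarantee may be available with fewer subfiles when the profile is known. The sum \eqref{eq:upper} depends only on $\cQ_1,\ldots,\cQ_{j_0}$, where $j_0=\lceil1+1/\mu\rceil$. If $j_0\le\Lambda_0$, let $\cQ$ begin with $\cL_1,\ldots,\cL_{j_0}$ and continue with copies of $\cL_{j_0}$, shortening the last copy so that the total is $K$. This sequence dominates $\cL$ and has $g\le\lceil K/\cL_{j_0}\rceil$ entries. Its rate is at most $2\Phi(M)$. Each of the two schemes used in the memory sharing has at most $2^{g-1}$ subfiles, however large $\Lambda$ is.

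\section{Conclusion}\label{sec:con}
With user caches of one file, the optimal secretive rate of a shared cache network lies between $(1-1/\kappa)\Phi(M)$ and $2\Phi(M)$. This gives a gap of at most $4$ for every profile, and the guaranteed gap tends to $2$ as $N$ grows. For helper-blind schemes the lower bound is $\Phi(M)$ itself, and it is attained in the regimes of Corollary~\ref{cor:exact}. We have not determined the exact trade-off for general profiles at intermediate memory. We also do not know whether the factor $2$ holds without blindness when $N$ and $\ell$ are both small.

\end{document}
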